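# ON UNIVERSAL PLUG-IN ESTIMATORS OF CONVEX INTEGRAL FUNCTIONALS OF A DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider functionals $\int\varphi(f,Df,\dots,D^mf)\,dx$, $m\ge1$, of a density on $\mathbb R^d$. The integrand is convex, nonnegative and lower semicontinuous, vanishes at the origin, and is finite where $f>0$. A single kernel-type estimator is constructed whose substitution into all these functionals is strongly consistent for every density. If the density and its derivatives up to order two decay at a sufficient polynomial rate, the $L_1$ risk of the estimator is $O\big((\log n/n)^{2/(2m+d+4)}\big)$. This order is exact: every estimator with the same consistency property has an error of at least this order at some infinitely differentiable, compactly supported density, even in a smooth linear functional.

2020 *Mathematics Subject Classification.* 62G07, 62G20.

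*Key words and phrases.* Plug-in estimator, convex functional, universal consistency, convergence order, Fisher information, entropy.

## 1. Introduction

A functional of a density is often estimated by substituting a density estimator into it. The theory is well developed for smooth integral functionals ([1–4]). For unbounded functionals, such as the Fisher information, kernel plug-in estimators have been studied under conditions that bound the density from below or the score from above ([5–7]).

General functionals were treated by L. Goldstein and K. Messer [8]. In [9], E. Nadaraya and G. Sokhadze studied consistency and asymptotic normality for unbounded functionals that are limits of smooth ones. Their density has bounded derivatives and a positive minorant, and their truncation level depends on this minorant and on the functional.

Results free of such conditions are known for the $L_1$ distance [10] and for the score [11]. The closest one is due to D. Donoho [12], who minimizes a given lower semicontinuous functional over a neighbourhood of the empirical distribution. The minimizer depends on the functional. An exception is the taut string (see [13]), which serves all convex integrals of a univariate density that contain no derivatives. P. Bickel and Y. Ritov [14] asked when one rate-optimal estimator can be substituted efficiently into many regular functionals.

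Here we ask whether one estimator can be substituted consistently into all convex integral functionals with no conditions on the density, and how accurate such an estimator can be.

Let $X_1,\dots,X_n$ be independent vectors with density $f$ on $\mathbb R^d$. Fix $m\ge1$, put $Jf=(\partial^\alpha f)_{|\alpha|\le m}$, and consider

$$\mathfrak Mf=\int\varphi(Jf(x))\,dx, \tag{1}$$

where $\varphi$ is convex and satisfies conditions **(φ1)**, **(φ2)** below. These impose neither differentiability nor a growth restriction. We call an estimator $T_n$ *universal of order $m$* if $\mathfrak MT_n\to\mathfrak Mf$ in probability for all such $\varphi$ and all densities with $\mathfrak Mf<\infty$.

We start from the Rosenblatt–Parzen estimator ([15], [16])

$$\widehat f_h(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad K\ge0, \tag{2}$$

and mix it with a small smooth term that dominates its random error. The resulting estimator is universal, with almost sure convergence for all $\varphi$ simultaneously (Theorem 2). Under the smoothness and decay condition **(f)**, its $L_1$ risk is at most of order

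$$r_n=\Big(\frac{\log n}{n}\Big)^{2/(2m+d+4)} \tag{3}$$

(Theorem 3). No universal estimator of order $m$, of any form, improves on (3) at all compactly supported $C^\infty$ densities (Theorem 4). For risk bounds that depend polynomially on a $C^k$ norm of the density, the exponent cannot be improved even if only integrands of polynomial growth are admitted (Theorem 5).

These lower bounds concern a whole class of functionals. They do not restrict the estimation of one functional given in advance, and they do not cover $m=0$.

Mixing an estimator with an auxiliary density was used for information divergence in [17]. The limitation to second-order accuracy is classical for positive linear operators [18], but we assume neither positivity nor linearity. Our lower bound uses the sparse mixture method of Yu. Ingster [19] and the usual condensation of singularities.

## 2. Notation and Conditions

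The vector $Jf(x)$ belongs to a Euclidean space $\mathbb J$ with points $u=(u_\alpha)_{|\alpha|\le m}$. The coordinate $u_0$ corresponds to $f$ itself. The norm in the Sobolev space $W^{m,p}$ is $\|Jf\|_p$. We take $n\ge3$ and write $\nu_n=(\log n)/n$.

The integrand and the kernel are subject to the following conditions:

**(φ1)** $\varphi:\mathbb J\to[0,\infty]$ is convex and lower semicontinuous, and $\varphi(0)=0$;

**(φ2)** $\varphi(u)<\infty$ whenever $u_0>0$;

**(k)** $K$ is an even $C^\infty$ probability density with support in $(-1,1)^d$.

Put $K_h=h^{-d}K(\cdot/h)$ and $f_h=K_h*f$.

To give (1) a meaning for every locally integrable $f$, we follow [20] and set

$$\mathfrak Mf=\inf\Big\{\liminf_{k\to\infty}\int\varphi(Jg_k)\,dx:\ g_k\in C^\infty,\ g_k\to f\text{ in }L_{1,\mathrm{loc}}\Big\}.$$

For any such sequence, $J(K_h*g_k)\to Jf_h$ pointwise. Jensen's inequality gives $\int\varphi(J(K_h*g_k))\le\int\varphi(Jg_k)$. Hence, by Fatou's lemma,

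$$\int\varphi(Jf_h)\,dx\le\mathfrak Mf\qquad(h>0). \tag{4}$$

Consequently $\mathfrak Mf=\lim_{h\to0}\int\varphi(Jf_h)$. If the weak derivatives of $f$ on which $\varphi$ depends are locally integrable, this limit equals (1), again by Jensen's inequality and Fatou's lemma.

The bandwidth ranges over $H=\{1,\frac12,\frac14,\dots\}$. We fix a function $w$ on $H$ such that

**(w)** $w\ge1$ and $\inf_{h\in H}h^mw(h)>0$.

The main choice is $w(h)=h^{-m}$.

Let $G(x)=\prod_{j=1}^de^{x_j}(1+e^{x_j})^{-2}$ be the logistic density. Then

$$0<G\le1,\qquad |JG|\le CG,\qquad G\ge6^{-d}\ \text{ on }[0,1]^d. \tag{5}$$

Denote by $N_h(x)$ the number of observations in $x+[-h,h]^d$. For $z\in\mathbb Z^d$ and $s\ge0$ put

$$N_{h,z}=\max_{x\in z+[0,1]^d}N_h(x),\qquad \psi_n(s)=\min\{s,\sqrt{s\log n}\}.$$

With a constant $A=A(d,K)$ specified in Section 3, define

$$b_{h,z}=\frac{Aw(h)\psi_n(N_{h,z})}{nh^d},\qquad q_h(x)=\sum_zb_{h,z}G(x-z),\qquad \varepsilon_h=\sum_zb_{h,z}. \tag{6}$$

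The sums are finite, $0<q_h\le\varepsilon_h$, and $\int q_h=\varepsilon_h$. Let $\widehat h$ be the largest minimizer in

$$\Delta_n=\min_{h\in H}\big\{h^2+\varepsilon_h+w(h)h^{-d}\nu_n\big\}. \tag{7}$$

Our estimator is the positive $C^\infty$ density

$$\widetilde f_n=\frac{\widehat f_{\widehat h}+q_{\widehat h}}{1+\varepsilon_{\widehat h}}. \tag{8}$$

It does not depend on $\varphi$.

The next condition is needed only for the convergence order:

**(f)** $f\in C^2$, and $|\partial^\alpha f(x)|\le R(1+|x|)^{-d(d+2)}$ for $|\alpha|\le2$, where $R\ge1$.

In Sections 3–5, constants $C$ depend only on $d,m,K,w$.

## 3. Remainder Estimation

Let $P$ be the distribution of $X_1$ and $P_n$ the empirical distribution. We use the following result (see [21], Theorem 5.1).

**Vapnik–Chervonenkis inequalities.** Let $\mathcal B$ be the class of closed boxes in $\mathbb R^d$ with sides parallel to the axes. Let $0<\delta<1$ and

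$$\theta^2=\frac4n\Big(2d\log(2n+1)+\log\frac4\delta\Big).$$

Each of the inequalities

$$P(B)-P_n(B)\le\theta\sqrt{P(B)},\qquad P_n(B)-P(B)\le\theta\sqrt{P_n(B)}$$

holds for all $B\in\mathcal B$ with probability at least $1-\delta$.

The first inequality implies $\sqrt{P(B)}\le\sqrt{P_n(B)}+\theta$. Taking $\delta=n^{-2}/2$, we obtain an event $\Omega_n$ of probability at least $1-n^{-2}$ on which

$$n|P_n(B)-P(B)|\le C\big(\sqrt{nP_n(B)\log n}+\log n\big),\qquad B\in\mathcal B. \tag{9}$$

In the rest of this section we work on $\Omega_n$.

For every $v\in\mathbb R^d$,

$$\partial^\alpha K(v)=\int_{[-1,1]^d}\partial_1\cdots\partial_d\partial^\alpha K(s)\,\mathbf 1\{s_j\le v_j\le1\text{ for all }j\}\,ds.$$

Thus $y\mapsto(\partial^\alpha K)((x-y)/h)$ is a signed mixture of indicators of boxes contained in $x+[-h,h]^d$. By (9), for all $x$ and $h$,

$$|\partial^\alpha(\widehat f_h-f_h)(x)|\le C\,\frac{\psi_n(N_h(x))+\log n}{nh^{d+|\alpha|}}. \tag{10}$$

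Put $\chi_h(x)=\mathbf 1\{N_h(x)\ge\log n\}$ and define the remainder

$$\mathcal R_h=J\widehat f_h-\chi_hJf_h.$$

Where $\chi_h=1$, we use (10) and $\psi_n(N_h)\ge\log n$. Where $\chi_h=0$, we have $\psi_n(N_h)=N_h$ and bound the derivatives of (2) term by term. In both cases

$$|\mathcal R_{h,\alpha}(x)|\le C_\alpha\frac{\psi_n(N_h(x))}{nh^{d+|\alpha|}}, \tag{11}$$

where $C_\alpha$ depends only on $\alpha,d,K$.

Set $A=2\cdot6^dC_0$. By (5) and (6),

$$q_h(x)\ge 2C_0\,w(h)\frac{\psi_n(N_h(x))}{nh^d}.$$

Together with (11) and **(w)**, this gives

$$|\mathcal R_{h,0}|\le\tfrac12q_h,\qquad |\mathcal R_h|+|Jq_h|\le C_*q_h \tag{12}$$

for a constant $C_*$. Hence the vector $v(x)=(Jq_h+\mathcal R_h)(x)/q_h(x)$ lies in the fixed compact set

$$\Sigma=\{u\in\mathbb J:\ u_0\ge\tfrac12,\ |u|\le C_*\}.$$

A finite convex function on an open set is continuous, so $\max_\Sigma\varphi<\infty$.

Now take $h=\widehat h$, $q=q_h$ and $\varepsilon=\varepsilon_h$. Then

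$$J\widetilde f_n=\frac{\chi_h}{1+\varepsilon}\,Jf_h+\frac{q}{1+\varepsilon}\,v.$$

The two coefficients are nonnegative. Their sum is at most one because $q\le\varepsilon$. Since $\varphi$ is convex and $\varphi(0)=0$,

$$\varphi(J\widetilde f_n)\le\varphi(Jf_h)+q\max_\Sigma\varphi.$$

We integrate this inequality and apply (4).

By (12), $(\widehat f_h-f_h)_+\le q/2$. Both $\widehat f_h$ and $f_h$ are densities, so $\|\widehat f_h-f_h\|_1\le\varepsilon$. Also $\|\widetilde f_n-\widehat f_h\|_1\le2\varepsilon$. Finally, (7), (10) and (12) give $|J(\widehat f_h-f_h)|+|Jq|\le C\Delta_n$.

We have proved the following statement.

**Theorem 1.** *Assume **(k)** and **(w)**, and let $f$ be any density. With probability at least $1-n^{-2}$, the inequality*

$$\mathfrak M\widetilde f_n\le\mathfrak Mf+\Delta_n\max_\Sigma\varphi \tag{13}$$

*holds simultaneously for all $\varphi$ satisfying **(φ1)**, **(φ2)**, and*

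$$\|\widetilde f_n-f_{\widehat h}\|_1\le3\Delta_n,\qquad \big\|(1+\varepsilon_{\widehat h})J\widetilde f_n-Jf_{\widehat h}\big\|_\infty\le C\Delta_n. \tag{14}$$

## 4. Consistency

Let $n_z$ be the number of observations in $z+[-1,2]^d$. Then $N_{h,z}\le n_z$, and each observation is counted in at most $4^d$ of the numbers $n_z$.

Fix an integer $L\ge2$. Use $\psi_n(N_{h,z})\le\sqrt{n\log n}$ for $z\in[-L,L]^d$, and $\psi_n(N_{h,z})\le n_z$ for the other $z$. This yields

$$\varepsilon_h\le Cw(h)h^{-d}\big(L^d\sqrt{\nu_n}+P_n\{|x|\ge L-1\}\big). \tag{15}$$

Let $n\to\infty$ and then $L\to\infty$. The strong law gives $\varepsilon_h\to0$ almost surely for each fixed $h$. Therefore $\limsup\Delta_n\le h^2$ for every $h\in H$. It follows that $\Delta_n\to0$ and $\widehat h\to0$ almost surely.

By the Borel–Cantelli lemma, (13) and (14) hold almost surely for all large $n$. Fix a sample sequence with all these properties. By (14), $\widetilde f_n\to f$ in $L_1$. The definition of $\mathfrak M$ now gives $\liminf\mathfrak M\widetilde f_n\ge\mathfrak Mf$, while (13) gives $\limsup\mathfrak M\widetilde f_n\le\mathfrak Mf$.

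Suppose in addition that $f\in W^{m,1}_{\mathrm{loc}}$ and $\mathfrak Mf<\infty$. By (14), $J\widetilde f_n\to Jf$ at the Lebesgue points of $Jf$. Lower semicontinuity and dominated convergence give

$$\int\big(\varphi(Jf)-\varphi(J\widetilde f_n)\big)_+dx\to0.$$

Since the integrals converge, $\varphi(J\widetilde f_n)\to\varphi(Jf)$ in $L_1$.

Let $\Phi$ be a Borel function that is continuous on $\{u_0>0\}$ and satisfies $|\Phi|\le\varphi$. On $\{f>0\}$, the generalized dominated convergence theorem gives $\Phi(J\widetilde f_n)\to\Phi(Jf)$ in $L_1$. On $\{f=0\}$ we have $Jf=0$ almost everywhere, and $|\Phi(J\widetilde f_n)|\le\varphi(J\widetilde f_n)\to0$ in $L_1$.

Finally, if $f\in W^{m,p}$, the choice $\varphi(u)=|u|^p$ gives $\|J\widetilde f_n\|_p\to\|Jf\|_p$. Together with convergence almost everywhere, this implies convergence in norm. We arrive at the next theorem.

**Theorem 2.** *Assume **(k)** and **(w)**, and let $f$ be any density. The following assertions hold on one event of probability 1.*

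**(i)** *For all $\varphi$ satisfying **(φ1)**, **(φ2)**,*

$$\mathfrak M\widetilde f_n\longrightarrow\mathfrak Mf\in[0,\infty].$$

**(ii)** *Let $f\in W^{m,1}_{\mathrm{loc}}$. Then $\int\Phi(J\widetilde f_n)\to\int\Phi(Jf)$ for every Borel function $\Phi$ that is continuous on $\{u_0>0\}$ and satisfies $|\Phi|\le\varphi$ for some $\varphi$ as in* **(i)** *with $\mathfrak Mf<\infty$.*

**(iii)** *If $f\in W^{m,p}$, $1\le p<\infty$, then $\widetilde f_n\to f$ in $W^{m,p}$. Thus $\widetilde f_n$ may also be substituted into any functional that is continuous at $f$ in this space.*

## 5. Convergence Order

Assume **(f)**. Since $K$ is even, $\|f_h-f\|_1\le CRh^2$. By (14), $\|\widetilde f_n-f\|_1\le CR\Delta_n$ on $\Omega_n$.

Put $p_z=R(1+|z|)^{-d(d+2)}$. Then $En_z\le Cnp_z$, and (9) gives

$$N_{h,z}\le C(nh^dp_z+\log n)\qquad\text{on }\Omega_n.$$

Considering separately the cases $nh^dp_z\ge\log n$ and $nh^dp_z<\log n$, we find that

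$$\psi_n(N_{h,z})\le C\sqrt{nh^dp_z\log n}+C\min\{n_z,\log n\}.$$

Comparison with integrals shows that

$$\sum_z\sqrt{p_z}\le C\sqrt R,\qquad \sum_z\min\{p_z,\nu_n\}\le CR\,\nu_n^{(d+1)/(d+2)}.$$

We substitute these bounds into (6) and (7) and take expectations. Outside $\Omega_n$ the $L_1$ error is at most 2. Hence, for every $h\in H$,

$$E\|\widetilde f_n-f\|_1\le CR^2\Big\{h^2+w(h)\Big(\sqrt{\nu_nh^{-d}}+\nu_n^{\frac{d+1}{d+2}}h^{-d}\Big)\Big\}+\frac2{n^2}. \tag{16}$$

Let $w(h)=h^{-m}$, and choose $h$ within a factor 2 of $\nu_n^{1/(2m+d+4)}$. The first two terms in braces are of order $h^2$. The third is $O(h^2)$ because

$$(2m+d+4)\frac{d+1}{d+2}\ge m+d+2.$$

This proves the following theorem.

**Theorem 3.** *If **(k)** and **(f)** hold and $w(h)=h^{-m}$, then*

$$E\|\widetilde f_n-f\|_1\le CR^2\Big(\frac{\log n}{n}\Big)^{2/(2m+d+4)}.$$

## 6. Lower Bound

An *estimator* is now any Borel map $T_n$ from the sample space to $W^{m,1}_{\mathrm{loc}}$. Its values need not be densities.

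Let $\mathbb B$ be the open unit ball of $\mathbb R^d$, and let $\mathcal D$ be the set of $C^\infty$ densities with compact support in $\mathbb B$. Fix $1\le p<\infty$. Each of the following conditions is implied by universality of order $m$:

**(u1)** $\mathfrak MT_n$ is bounded in probability whenever $\varphi$ is finite everywhere and satisfies **(φ1)**, the density $f\in W^{m,p}$ vanishes outside $\mathbb B$, and $\mathfrak Mf<\infty$;

**(u2)** the same is required only of those $\varphi$ for which $\varphi(u)\le|u|^q$ with some $q\ge1$.

The idea is as follows. Consistency for all convex integrands forces the large values of $JT_n$ to stay in the convex hull of the values of $Jf$. A perturbation of $f$ of size $h^{m+2}$, on a ball of radius $h$, can make a dent of depth $h^2$ in this hull. If the dents cannot be located from the sample, the estimator must allow for them at most of their possible locations. This produces a bias of order $h^2$.

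In steps (a)–(c), all constants, and the meaning of "large $n$", depend only on $d$ and $m$.

### (a) An auxiliary density

Choose $\Theta\in C_c^\infty(\mathbb R)$ such that $\Theta^{(m)}$ has a unique global maximum, which is positive, nondegenerate and located at 0. To obtain it, take a bump with such a maximum, cancel its moments of orders $0,\dots,m-1$ by a wide, low function supported far away, and integrate $m$ times.

Let $v_0\ge0$ be a smooth compactly supported function equal to 1 near 0. For small $\epsilon>0$, the function

$$v_1(x)=v_0(x)+\epsilon^{m-1/2}\Theta(x/\epsilon)$$

is nonnegative and $v_1(0)>0$. Moreover, $v_1^{(m)}$ has a unique, nondegenerate global maximum at 0.

Let $v_2\ge0$ be a smooth bump with a unique, nondegenerate global maximum at 0. Dilate and normalize $v_1(x_1)v_2(x_2)\cdots v_2(x_d)$ to obtain $V\in\mathcal D$. Then $V(0)>0$, and $\partial_1^mV$ has a unique, positive, nondegenerate global maximum at 0.

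Let $e_1,\dots,e_d$ be the unit multi-indices and put $\Pi u=(u_{(m-1)e_1},u_{e_2},\dots,u_{e_d})$. The Jacobian matrix of $\Pi JV$ at 0 is diagonal, with nonzero entries

$$\partial_1^mV(0),\ \partial_2^2V(0),\ \dots,\ \partial_d^2V(0).$$

Hence for small $y$ there is a unique vector $k(y)$ such that, for the linear form

$$\ell_y(u)=u_{me_1}-k(y)\cdot\Pi u=\sum_\alpha c_\alpha(y)u_\alpha,$$

the function $x\mapsto\ell_y(JV(x))$ has a critical point at $y$. The vector $k(y)$ is smooth in $y$ and $k(0)=0$. Therefore

$$c_{me_1}=1,\qquad |c_\alpha(y)|\le C|y|\quad(\alpha\ne me_1). \tag{17}$$

As $y\to0$, the function $\ell_y(JV)$ tends to $\partial_1^mV$ in $C^2(\mathbb R^d)$. It is thus uniformly strongly concave on a fixed ball about 0. Outside that ball it stays a fixed amount below $s(y):=\ell_y(JV(y))$. Consequently there are $\rho_0\in(0,1)$ and $\kappa>0$ such that, for $|y|\le\rho_0$ and all $x$,

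$$\ell_y(JV(x))\le s(y)-\kappa\min\{|x-y|^2,1\},\qquad s(y)\ge\kappa,\qquad V(y)\ge\kappa. \tag{18}$$

### (b) Dents in the convex hull

For $f\in\mathcal D$ and $t>0$, let $\Gamma(f,t)$ be the convex hull of the compact set

$$Jf(\mathbb R^d)\cup\{u:|u|\le\sqrt t\}.$$

Introduce the event

$$\mathcal E_n(f,t)=\Big\{\int\operatorname{dist}\big(JT_n(x),\Gamma(f,t)\big)\,dx\ge n^{-2}\Big\}.$$

Take $g\in\mathcal D$, a ball $B(z,\sigma)\subset\mathbb B\setminus\operatorname{supp}g$, and a number $t$ such that

$$t\ge\max\{t_0,\|Jg\|_\infty^2\},\qquad \mu:=t\sigma^{m+d}\le1.$$

The constant $t_0\ge1$ is fixed below. Put

$$F(x)=(1-\mu)g(x)+t\sigma^mV\Big(\frac{x-z}{\sigma}\Big). \tag{19}$$

Then $F\in\mathcal D$.

Let $h=\sqrt{r_n}$, assume that $\sigma^{2m}\ge h$, and put $\rho=\rho_0\sigma^m$. For large $n$, the ball $B(0,\rho/2)$ contains disjoint balls $B(y_j,h/2)$, $j=1,\dots,M$, with

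$$M\ge c(\rho/h)^d\ge c'h^{-d/2}. \tag{20}$$

Fix $W\in C_c^\infty(B(0,\frac12))$ with $\int W=0$ and $W(x)=-x_1^m/m!$ for $|x|\le\frac14$. With a small constant $\tau>0$, put

$$\zeta_j(x)=\tau h^{m+2}W\Big(\frac{x-y_j}{h}\Big),\qquad V_S=V+\sum_{j\in S}\zeta_j,\qquad S\subset\{1,\dots,M\}.$$

Then $|J\zeta_j|\le C\tau h^2$, and $|\zeta_j|\le V/2$ for large $n$.

Define $f_S$ by (19) with $V_S$ in place of $V$. Then $f_S\in\mathcal D$, $f_\varnothing=F$, and

$$\|J(f_S-g)\|_p\le\mu\|Jg\|_p+Ct\sigma^{d/p}. \tag{21}$$

Let $j\in S$ and $y\in U_j:=B(y_j,h/8)$. We claim that

$$\ell_y(JV_S(x))\le s(y)-\tfrac12\tau h^2\qquad\text{for all }x. \tag{22}$$

If $|x-y_j|\le h/4$, then $\ell_y(J\zeta_j(x))=-\tau h^2(1+O(h))$, and (22) follows from (18). Otherwise $|x-y|\ge h/8$, and the left side of (22) is at most

$$s(y)-\kappa h^2/64+C\tau h^2.$$

This proves (22) if $\tau$ is small enough.

We now return to the original scale. For a function $T$ and $|y|\le\rho$, put

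$$T^*(x)=t^{-1}\sigma^{-m}T(z+\sigma x),\qquad \lambda_y(u)=t^{-1}\sum_\alpha c_\alpha(y)\sigma^{|\alpha|-m}u_\alpha.$$

Then $\lambda_y(JT(z+\sigma x))=\ell_y(JT^*(x))$, and $f_S^*=V_S$ on $\mathbb B$.

By (17) and the choice of $\rho$, we have $\|\lambda_y\|\le C/t$. Choose $t_0$ so large that $\lambda_y\le\kappa/2$ on $\{|u|\le\sqrt t\}$. This ball contains all the values that $Jf_S$ takes outside $B(z,\sigma)$. Hence (18) and (22) give

$$\max_{\Gamma(F,t)}\lambda_y\le s(y)\quad(|y|\le\rho),\qquad \max_{\Gamma(f_S,t)}\lambda_y\le s(y)-\tfrac12\tau h^2\quad(y\in U_j,\ j\in S). \tag{23}$$

Define

$$Z(y)=s(y)-\ell_y(JT_n^*(y)),\qquad \theta=\tfrac14\tau h^2\operatorname{vol}(U_1),\qquad I=\Big\{j:\int_{U_j}Z\,dy<\theta\Big\}.$$

The set $I$ is a function of the sample and does not depend on $S$.

Apply the inequality

$$\lambda_y(u)\le\max_\Gamma\lambda_y+C\operatorname{dist}(u,\Gamma)$$

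with $u=JT_n(z+\sigma y)$ and $\Gamma=\Gamma(f_S,t)$. Outside $\mathcal E_n(f_S,t)$, the integral over $y$ of the distance term is at most

$$C\sigma^{-d}n^{-2}\le Ch^{-d/2}n^{-2}=o(h^{d+2}).$$

For large $n$ this is less than $\theta/4$. Two conclusions follow from (23). First,

$$\{S\cap I\ne\varnothing\}\subset\mathcal E_n(f_S,t). \tag{24}$$

Second, outside $\mathcal E_n(F,t)$ the negative part of $Z$ has integral at most $\theta/4$ over $B(0,\rho)$.

Fix $\omega\in C_c^\infty(\mathbb B)$ with $0\le\omega\le1$ and $\omega=1$ on $B(0,\frac12)$. If $\mathcal E_n(F,t)$ does not occur and $|I|<M/2$, then by (20)

$$\int\omega(y/\rho)Z(y)\,dy\ge\frac{M\theta}2-\frac\theta4\ge c\rho^dh^2.$$

Since $Z(y)=\ell_y(J(F^*-T_n^*)(y))$, integration by parts turns the left side into

$$\mu^{-1}\int\eta_0\Big(\frac{x-z}\sigma\Big)(F-T_n)(x)\,dx,\qquad \eta_0(y)=\sum_\alpha(-1)^{|\alpha|}\partial^\alpha\big[\omega(y/\rho)c_\alpha(y)\big].$$

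Here $|\eta_0|\le C\rho^{-m}$. Put $\eta=C^{-1}\rho^m\eta_0((\cdot-z)/\sigma)$ and $\beta=(m+1)(m+d)$. The function $\eta$ depends only on $z$ and $\sigma$, and $|\eta|\le1$. As $\mu\rho^{m+d}\ge c\sigma^\beta$, there is a constant $c_0>0$ for which

$$\Big\{\int\eta(F-T_n)\,dx<c_0\sigma^\beta r_n\Big\}\subset\mathcal E_n(F,t)\cup\{|I|\ge M/2\}. \tag{25}$$

### (c) The dents cannot be located

The functions $\xi_j=f_{\{j\}}-F$ have disjoint supports and zero integrals, and $|\xi_j|\le F/2$. Moreover,

$$d_j:=\int\frac{\xi_j^2}{F}=\mu\int\frac{\zeta_j^2}{V}\le C\tau^2h^{2m+d+4}=C\tau^2\nu_n.$$

By (20), we can fix $\tau$ so small that $e^{nd_j}\le M^{1/10}$ for large $n$.

Put $L_j=\prod_{i=1}^n(1+\xi_j(X_i)/F(X_i))$. The likelihood ratio of $f_S$ to $F$ is $\prod_{j\in S}L_j$. Also,

$$E_FL_j^{-1}=\Big(1+\int\frac{\xi_j^2}{F+\xi_j}\Big)^n\le e^{2nd_j}\le M^{1/5}. \tag{26}$$

Choose $S$ at random, including each index independently with probability $\pi=M^{-3/4}$. The likelihood ratio of the mixture is

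$$\Lambda=\prod_{j=1}^M(1-\pi+\pi L_j).$$

If $S'$ is an independent copy of $S$, then

$$E_F\Lambda^2=E\Big(1+\sum_{j\in S\cap S'}d_j\Big)^n\le\big(1+\pi^2M^{1/10}\big)^M\le\exp(M^{-2/5}).$$

Since $E_F\Lambda=1$, we have $E_F|\Lambda-1|\to0$.

Averaging over $S$ gives

$$E_SP_{f_S}\{S\cap I\ne\varnothing\}=E_F\Big[\Lambda\Big(1-\prod_{j\in I}\frac{1-\pi}{1-\pi+\pi L_j}\Big)\Big].$$

On $\{|I|\ge M/2\}$, the Cauchy–Schwarz inequality bounds the last product by

$$\Big(\pi\sum_{j\in I}L_j\Big)^{-1}\le\frac4{\pi M^2}\sum_{j=1}^ML_j^{-1}.$$

By (26), the right side has expectation at most $4M^{-1/20}$. Using (24), we conclude that

$$P_F\{|I|\ge M/2\}\le\max_SP_{f_S}\big(\mathcal E_n(f_S,t)\big)+E_F|\Lambda-1|+4M^{-1/20}.$$

Combining this with (21) and (25), we obtain the following lemma.

**Lemma 1.** *There are $n_0$ and a sequence $\delta_n\to0$, depending only on $d,m$, with the following property. Let $F$ and $\eta$ be as in step* (b), *let $n\ge n_0$, and suppose $\sigma^{2m}\ge\sqrt{r_n}$. For every estimator $T_n$ there is $f\in\mathcal D$ such that*

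$$\|J(f-g)\|_p\le\mu\|Jg\|_p+Ct\sigma^{d/p}$$

*and*

$$2P_f\big(\mathcal E_n(f,t)\big)\ge P_F\Big\{\int\eta(F-T_n)\,dx<c_0\sigma^\beta r_n\Big\}-\delta_n.$$

### (d) Passage to one density and one functional

Let $\mathcal O$ be a nonempty subset of $\mathcal D$ that is relatively open in the norm of $W^{m,p}$. Suppose that the following holds for some $\delta>0$:

**(∗)** for every $g\in\mathcal O$ and $\epsilon>0$ there are $n>1/\epsilon$, $t>1/\epsilon$ and $f\in\mathcal D$ with $\|J(f-g)\|_p<\epsilon$ and $P_f(\mathcal E_n(f,t))\ge\delta$.

Applying **(∗)** repeatedly, choose $g_k\in\mathcal O$, increasing integers $n_k\ge2^k$, and numbers $t_k\ge k$ such that

$$P_{g_k}\big(\mathcal E_{n_k}(g_k,t_k)\big)\ge\delta,\qquad \|J(g_{k+1}-g_k)\|_p\le2^{-k}n_k^{-4}.$$

The functions $g_k$ converge in $W^{m,p}$ to a density $f$ that vanishes outside $\mathbb B$, and $\|J(f-g_k)\|_1\le Cn_k^{-4}$. Define

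$$\varphi(u)=\sum_{k\ge1}n_k^3\operatorname{dist}\big(u,\Gamma(g_k,t_k)\big).$$

The $k$-th term is convex and vanishes for $|u|\le\sqrt{t_k}$. Thus the sum is locally finite, and $\varphi$ is a finite function satisfying **(φ1)**. Since $Jg_k$ takes its values in $\Gamma(g_k,t_k)$,

$$\mathfrak Mf\le\sum_kn_k^3\|J(f-g_k)\|_1\le C\sum_kn_k^{-1}<\infty.$$

On $\mathcal E_{n_k}(g_k,t_k)$ we have $\mathfrak MT_{n_k}\ge n_k$. The laws of $n_k$ observations from $f$ and from $g_k$ differ by at most $Cn_k^{-3}$ in total variation. Therefore

$$\liminf_{k\to\infty}P_f\{\mathfrak MT_{n_k}\ge n_k\}\ge\delta,$$

and **(u1)** fails.

Suppose further that $t_k\ge n_k^\gamma$ for a fixed $\gamma>0$. The $k$-th term of $\varphi$ is at most $n_k^3|u|$, and it vanishes unless $n_k^4\le|u|^{8/\gamma}$. Hence

$$\varphi(u)\le|u|^{1+8/\gamma}\sum_kn_k^{-1}\le|u|^{1+8/\gamma}.$$

This proves the next lemma.

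**Lemma 2.** *Condition **(∗)** contradicts **(u1)**. If in **(∗)** one can always take $t\ge n^\gamma$ with a fixed $\gamma>0$, then it also contradicts **(u2)**.*

### (e) Conclusion

Fix $\delta\in(0,1)$. Suppose that there is a set $\mathcal O$ as above such that

$$\limsup_{n\to\infty}P_F\Big\{\int\eta(F-T_n)\,dx<cr_n\Big\}>\delta$$

for all $F\in\mathcal O$, all $c>0$, and all $\eta\in C_c^\infty$ with $|\eta|\le1$.

Given $g\in\mathcal O$ and $\epsilon>0$, first take $t>1/\epsilon$ large enough for step (b). Next take $\sigma$ so small that $\mu\le1$, the right side of (21) is less than $\epsilon$, and the density (19) belongs to $\mathcal O$.

The condition $\sigma^{2m}\ge\sqrt{r_n}$ holds for all large $n$. Along a subsequence of $n$, Lemma 1 then gives **(∗)** with $\delta/3$ in place of $\delta$. By Lemma 2, this is impossible under **(u1)**. We have proved the main lower bound.

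**Theorem 4.** *Let $m\ge1$, and let $T_n$ satisfy **(u1)**. In particular, $T_n$ may be any universal estimator of order $m$. For every $\delta\in(0,1)$ there are a density $F\in\mathcal D$, a function $\eta\in C_c^\infty$ with $|\eta|\le1$, and $c>0$ such that*

$$\liminf_{n\to\infty}P_F\bigg\{\int\eta(F-T_n)\,dx\ge c\Big(\frac{\log n}{n}\Big)^{2/(2m+d+4)}\bigg\}\ge1-\delta.$$

*Consequently,*

$$\liminf_{n\to\infty}r_n^{-1}E_F\|T_n-F\|_1>0.$$

*The densities $F$ with this property are dense in $\mathcal D$ in the norm of $W^{m,p}$.*

The density $F$ depends on the estimator, but not on $n$. It satisfies **(f)** for some $R$. Thus Theorems 3 and 4 give the same order, including the logarithm.

Now assume only **(u2)**. Suppose that for some $a,b,C>0$ and some integer $k\ge0$,

$$E_f\|T_n-f\|_1\le C\|f\|_{C^k}^{\,b}\,n^{-a}\qquad\text{for all }f\in\mathcal D\text{ and all }n. \tag{27}$$

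Let $a>2/(2m+d+4)$. Given $g\in\mathcal D$, fix $z\in\mathbb B\setminus\operatorname{supp}g$ and take $t=n^\gamma$, $\sigma=t^{-2p}$ in (19).

If $\gamma>0$ is small, all the conditions of Lemma 1 hold for large $n$, and the right side of (21) tends to zero. Also $\|F\|_{C^k}=O(n^{\gamma(1+2pk)})$. By (27) and Markov's inequality,

$$P_F\Big\{\int\eta(F-T_n)\,dx\ge c_0\sigma^\beta r_n\Big\}=O\big(r_n^{-1}n^{-a+\gamma(b+2pkb+2p\beta)}\big).$$

This tends to zero for a sufficiently small $\gamma$ that does not depend on $g$. Lemma 1 therefore gives **(∗)** with $\mathcal O=\mathcal D$, $\delta=1/3$ and $t=n^\gamma$. By Lemma 2, this contradicts **(u2)**. Hence we have the following result.

**Theorem 5.** *Let $m\ge1$. If $T_n$ satisfies **(u2)** and a risk bound of the form* (27), *then*

$$a\le\frac2{2m+d+4},$$

*however large $k$ is.*

By Theorems 2 and 3, the estimator $\widetilde f_n$ with $w(h)=h^{-m}$ satisfies **(u2)** and (27) with $k=b=2$ and any $a<2/(2m+d+4)$.

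## 7. Asymptotic Normality and Functionals of All Orders

The central limit theorem in [9] is centred at a functional of the smoothed density. For a universal estimator, centring at the true value can fail even for a linear functional. Indeed, take $\delta=1/4$ in Theorem 4. The error $\int\eta(T_n-F)$ is at most $-cr_n$ with probability at least $3/4-o(1)$, and $\sqrt n\,r_n\to\infty$. This gives the following statement.

**Corollary 1.** *Let $T_n$ be universal of order $m\ge1$. There are $F\in\mathcal D$ and $\eta\in C_c^\infty$ such that, under $F$, the sequence $\sqrt n\int\eta(T_n-F)$ is not bounded in probability. Moreover, no positive normalizing factors, random or not, make $\int\eta(T_n-F)$ converge in distribution to $N(0,1)$.*

Next we consider estimators that are universal of all orders at once. Suppose that such an estimator has $L_1$ risk $O(a_n)$ at every density satisfying **(f)**. Applying Theorem 4 for every $m$, we obtain

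$$n^\gamma a_n\to\infty\qquad\text{for every }\gamma>0. \tag{28}$$

Conversely, let $a_n>0$ satisfy (28). Replacing $a_n$ by $\min\{a_n,1/\log n\}$, we may assume that $a_n\le1$ and $a_n\to0$. Choose $h_n\in H$ with $a_n/2<h_n\le a_n$, and put

$$w(h)=\min\{n^{1/4}:\ h_n\le h\}.$$

By (28), for every $m$ there is $c_m>0$ with $h_n\ge c_mn^{-1/(4m)}$. Hence $w(h)\ge(c_m/h)^m$. Thus **(w)** holds for every $m$, and Theorem 2 applies to the same estimator (8) in all orders.

Since $w(h_n)\le n^{1/4}$, inequality (16) bounds the risk by

$$CR^2\big(a_n^2+n^{1/4}a_n^{-d}\sqrt{\nu_n}\big)+2n^{-2}=O(a_n).$$

We obtain the following criterion.

**Corollary 2.** *Let $a_n>0$. An estimator that is universal of every order and has $L_1$ risk $O(a_n)$ at every density satisfying **(f)** exists if and only if* (28) *holds.*

## 8. Examples

**Fisher information.** Let $u'=(u_{e_1},\dots,u_{e_d})$. Take $\varphi(u)=|u'|^2/u_0$ for $u_0>0$, extended by 0 where $u_0=0$ and $u'=0$, and by $\infty$ elsewhere. Then $\mathfrak Mf$ is the Fisher information, which is infinite unless $\sqrt f\in W^{1,2}$. By Theorem 2,

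$$\int\frac{|\nabla\widetilde f_n|^2}{\widetilde f_n}\,dx\longrightarrow\mathfrak Mf\qquad\text{a.s. for every density }f.$$

The same estimator serves the total variation $\int|\nabla f|$ and all the functionals $\int f\,\Psi(\nabla f/f)$ with $\Psi\ge0$ finite and convex. For $d=m=1$, the exact order (3) is $(\log n/n)^{2/7}$.

**Shannon entropy.** Here we use a tail condition; compare [22] for the nearest neighbour estimator. Let $w(h)=h^{-m}$, and suppose that $E|X_1|^\gamma<\infty$ for some $\gamma>0$. The positive part of $u_0\log u_0$ is covered by Theorem 2.

For the negative part, put $\varrho(x)=(d+1)\log(2+|x|)$. Taking $L$ of order $n^{1/(4d)}$ in (15) shows that $\Delta_n=O(n^{-c})$ almost surely for some $c>0$. Also $\max_{i\le n}|X_i|=O(n^{1/\gamma})$ almost surely. Hence

$$\int q_{\widehat h}\,\varrho\,dx=O(\Delta_n\log n)\to0.$$

Since $\varrho$ is Lipschitz, the strong law now gives $\int\widetilde f_n\varrho\to\int f\varrho$. The bound $(u_0\log u_0)_-\le u_0\varrho+e^{-\varrho}$ and generalized dominated convergence yield

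$$-\int\widetilde f_n\log\widetilde f_n\,dx\longrightarrow-\int f\log f\,dx\in[-\infty,\infty)\qquad\text{a.s.}$$

**Convexity in the highest derivative alone is not enough.** Let $d=1$, $\theta>0$, and

$$\mathfrak M_\theta g=\int\Big|\frac{g''}{g}-\theta^2\Big|\,dx.$$

The integrand is taken to be 0 where $g=g''=0$, and $\infty$ at the other points where $g\le0$. Since $G''/G=1-6G$, the density $\theta G(\theta x)$ gives $\mathfrak M_\theta$ the value $6\theta$.

Suppose that $g\in W^{2,1}_{\mathrm{loc}}$ and $0<\mathfrak M_\theta g<\infty$. Then $g\ge0$ solves $g''=(\theta^2+v)g$ with some $v\in L_1$. Uniqueness for this equation forces $g>0$ everywhere, so $g$ determines $\theta$.

For any estimator and fixed $n$, the sets of samples $\{0<\mathfrak M_\theta T_n<\infty\}$ are therefore disjoint for different $\theta$. Only countably many of them have positive Lebesgue measure. Thus $\mathfrak M_\theta T_n$ is inconsistent at $\theta G(\theta x)$ for all but countably many $\theta$.

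## References

1. L. Birgé and P. Massart, Estimation of integral functionals of a density. *Ann. Statist.* **23** (1995), 11–29.
2. B. Laurent, Estimation of integral functionals of a density and its derivatives. *Bernoulli* **3** (1997), 181–211.
3. E. Giné and D. M. Mason, Uniform in bandwidth estimation of integral functionals of the density function. *Scand. J. Statist.* **35** (2008), 739–761.
4. D. M. Mason, E. Nadaraya, and G. Sokhadze, Integral functionals of the density. *Inst. Math. Stat. Collect.* **7** (2010), 153–168.
5. P. K. Bhattacharya, Estimation of a probability density function and its derivatives. *Sankhyā, Ser. A* **29** (1967), 373–382.
6. Yu. G. Dmitriev and F. P. Tarasenko, On the estimation of functionals of the probability density and its derivatives. *Theory Probab. Appl.* **18** (1974), 628–633.
7. W. Cao, A. Dytso, M. Fauß, H. V. Poor, and G. Feng, Nonparametric estimation of the Fisher information and its applications. arXiv:2005.03622 (2020).
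8. L. Goldstein and K. Messer, Optimal plug-in estimators for nonparametric functional estimation. *Ann. Statist.* **20** (1992), 1306–1328.
9. E. Nadaraya and G. Sokhadze, On functionals of a density. *Proc. A. Razmadze Math. Inst.* **168** (2015), 87–97.
10. L. Devroye, The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* **11** (1983), 896–904.
11. P. J. Bickel, On adaptive estimation. *Ann. Statist.* **10** (1982), 647–671.
12. D. L. Donoho, One-sided inference about functionals of a density. *Ann. Statist.* **16** (1988), 1390–1420.
13. P. L. Davies and A. Kovac, Densities, spectral densities and modality. *Ann. Statist.* **32** (2004), 1093–1136.
14. P. J. Bickel and Y. Ritov, Nonparametric estimators which can be "plugged-in". *Ann. Statist.* **31** (2003), 1033–1053.
15. M. Rosenblatt, Remarks on some nonparametric estimates of a density function. *Ann. Math. Statist.* **27** (1956), 832–837.
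16. E. Parzen, On estimation of a probability density function and mode. *Ann. Math. Statist.* **33** (1962), 1065–1076.
17. A. R. Barron, L. Györfi, and E. C. van der Meulen, Distribution estimation consistent in total variation and in two types of information divergence. *IEEE Trans. Inform. Theory* **38** (1992), 1437–1454.
18. P. P. Korovkin, *Linear Operators and Approximation Theory.* Hindustan Publishing Corp., Delhi, 1960.
19. Yu. I. Ingster, Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6** (1997), 47–69.
20. J. Serrin, On the definition and properties of certain variational integrals. *Trans. Amer. Math. Soc.* **101** (1961), 139–167.
21. S. Boucheron, O. Bousquet, and G. Lugosi, Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* **9** (2005), 323–375.
22. L. Devroye and L. Györfi, On the consistency of the Kozachenko–Leonenko entropy estimate. arXiv:2102.12952 (2021).
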